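\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Randomized Distributed $(2+\epsilon)$-Approximation for\\ Vertex Cover in $O(\log(1/\epsilon))$ Awake Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized distributed algorithm for minimum weight vertex cover in which every vertex is awake in only $O(\log(1/\epsilon))$ rounds, whatever the size, degrees and weights of the graph. The output is always a cover, and its expected weight is within a factor $2+\epsilon$ of the optimum. The vertices need a common clock and an upper bound $\Delta$ on the degrees. For fixed $\epsilon$ the algorithm also ends within the optimal $O(\log\Delta/\log\log\Delta)$ rounds, so the lower bound of Kuhn, Moscibroda and Wattenhofer is matched with constant energy per vertex. For fixed $\epsilon$ we obtain the same two bounds for $(1-\epsilon)$-approximate unweighted matching in expectation. With unbounded messages and known $n$, we find a maximal matching with high probability in $O((\log\log n)^3)$ awake rounds.
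\end{abstract}

\section{Introduction}
We show that a network can compute a $(2+\epsilon)$-approximation of minimum weight vertex cover (MWVC), in expectation, while no vertex takes part in more than $O(\log(1/\epsilon))$ rounds. We work in the \emph{sleeping model}~\cite{CGP20}. Rounds are synchronous and numbered by a common clock. In each round a vertex is awake or asleep, and a message is delivered only if both its sender and its receiver are awake. The \emph{awake complexity} is the largest number of rounds in which any one vertex is awake. All vertices know $\epsilon\in(0,1/2]$ and an upper bound $\Delta\ge4$ on the degrees, and they have private random bits.

For fixed $\epsilon$, Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS17} obtain this ratio in $O(\log\Delta/\log\log\Delta)$ rounds by the local ratio technique. No algorithm with a constant ratio is asymptotically faster, even a randomized one~\cite{KMW16}. Information must therefore travel a long way. The difficulty in letting vertices sleep is that a vertex does not know when the information that concerns it will arrive. The round in which its weight runs out depends on the rounds in which the weights of its neighbors run out.

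Our algorithm is a relay. The vertices divide themselves at random into layers. Each layer wakes up, reconstructs its own part of the whole execution so far from the messages of the preceding layer, adds one step, passes the result on, and goes back to sleep. Only the last few steps involve all vertices. Every reconstruction introduces sampling errors, and later steps amplify them. The key is a form of the local ratio process in which the cap on the bids grows by a large factor in each step, while relative errors grow by at most a fixed smaller factor. An early step involves only tiny bids, so it is sampled accurately enough to survive all later amplification.

For fixed $\epsilon$, the relay has constant awake complexity and still takes only $O(\log\Delta/\log\log\Delta)$ rounds (Theorem~\ref{thm:main}). Both bounds are optimal up to constant factors, and both hold in every execution. The ratio holds in expectation and also with probability $1-\exp(-1/\epsilon)$. No identifiers are used, and a vertex chooses its awake rounds before it sees any input. A message is a broadcast of one weight and $O(\log\Delta+\log^2(1/\epsilon))$ further bits.

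The relay has two consequences for unweighted matchings. For fixed $\epsilon$, a matching of expected size at least $1-\epsilon$ times the maximum can be found with constant awake complexity in $O(\log\Delta/\log\log\Delta)$ rounds (Theorem~\ref{thm:matching}). If the vertices have identifiers, know $n$ and may send unbounded messages, a maximal matching can be found with high probability with awake complexity $O((\log\log n)^3)$ (Theorem~\ref{thm:maximal}). This gives ratio exactly $2$ for unweighted vertex cover. In comparison, maximal matching requires $\Omega(\sqrt{\log n})$ rounds~\cite{KS25}.

\paragraph{Related Work:}
The closest work is by Ghaffari and Portmann~\cite{GP22}. For fixed $\epsilon$, they approximate unweighted vertex cover within $2+\epsilon$ and matching within $1+\epsilon$ in $O(\log n)$ rounds, with $O(1)$ awake rounds \emph{on average over the vertices}. We take from them the idea of running the early steps of a fractional matching process on small random sets of vertices. Vertex sampling was used earlier to simulate such processes in massively parallel computation~\cite{CLM18,GGK18,GJN20}.

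For the worst vertex, we know of no earlier bounds for our problems that are better than the round bounds. For approximate vertex cover and matching these are $O(\log\Delta/\log\log\Delta)$~\cite{BCS17,BCGS17} and, for ratio $2+\epsilon$, also $O(\log n/\log^2\log n)$~\cite{Dav26}. For maximal matching the bound is $O(\log\Delta+\mathrm{poly}(\log\log n))$~\cite{BEPS16,Fis17}. Among other problems, maximal independent set has awake complexity $O(\log\log n)$~\cite{DMP23}, and an $O(\log\Delta)$-approximate dominating set can be found with awake complexity $O(\log\Delta)$~\cite{JPP26}.

Our template belongs to the local ratio family~\cite{BE85}. Reducing weights in proportion to what remains of them goes back to~\cite{KVY94}. The saving of a $\log\log\Delta$ factor comes from the dichotomy of~\cite{BCS17}, in the multiplicative form of~\cite{BEKS19}: either bids grow by a large factor, or a noticeable part of a weight is spent. What is new here is the stability of the template and the relay that it makes possible.

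\section{A stable local ratio template}
\label{sec:template}
This section defines a deterministic process, without reference to sleeping. Let $G=(V,E)$ have positive vertex weights $w$. An \emph{edge packing} is a function $y:E\to\mathbb{R}_{\ge0}$ with $y(v):=\sum_{e\ni v}y(e)\le w(v)$ for all $v$. Write $|y|=\sum_e y(e)$. Then $\sum_v y(v)=2|y|$, and $|y|\le\OPT$ because a cover meets every edge. For neighbors $u,v$ let
\[
\kappa_{vu}=\min\{w(u),w(v)\}/w(v)\le1 .
\]
We write $\log$ for the binary logarithm.

\paragraph{The schedule:}
The parameters are integers $m\ge2$ and $\mu$. For $j\ge1$ let $k_j=6+\lfloor\frac14\log(1+j/m)\rfloor$. Let $T$ be the least positive integer with $k_1+\dots+k_T\ge\mu+\frac12\log(2\Delta)$. Define the \emph{caps} and the \emph{growth factors} by
\[
M_t=2^{\mu-(k_1+\dots+k_{T-t})}\quad(0\le t\le T),\qquad
K_t=2M_{t+1}/M_t\quad(0\le t<T).
\]
Thus $M_0^2\Delta\le1/2$ and $M_T=2^\mu$, and $K_t$ is nonincreasing in $t$.

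\paragraph{The process:}
The \emph{response} to a sequence of nonnegative \emph{demands} $F_0,F_1,\dots$ is defined by $a_0=M_0$, $r_0=1$ and
\begin{equation}\label{eq:response}
\beta_t=\min\{\tfrac12,\,a_tF_t\},\qquad
r_{t+1}=(1-\beta_t)r_t,\qquad
a_{t+1}=\min\Bigl\{M_{t+1},\ \frac{K_ta_t}{1+2K_t^2\beta_t}\Bigr\}.
\end{equation}
Here $r_t$ is the fraction of the weight that remains, and $s_t=a_tr_t>0$ is the \emph{bid}. In the \emph{exact process}, every vertex $v$ responds to the demands
\[
F_t(v)=\sum_{u\in N(v)}\kappa_{vu}\,s_t(u).
\]
The weight reduction on an edge $e=\{u,v\}$ is $y(e)=\min\{w(u),w(v)\}\sum_{t<T}s_t(u)s_t(v)$.

\begin{lemma}\label{lem:packing}
In the exact process, $a_t(v)F_t(v)\le1/2$ for all $v$ and $t\le T$. The function $y$ is an edge packing, with $y(v)=(1-r_T(v))w(v)$.
\end{lemma}
\begin{proof}
At $t=0$ the product is at most $M_0^2\Delta\le1/2$. Suppose the bound holds at $t$, so that $\beta_t=a_tF_t$. All bids satisfy $s_{t+1}\le K_ts_t$, hence $F_{t+1}\le K_tF_t$ and
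\[
a_{t+1}F_{t+1}\le\frac{K_t^2\beta_t}{1+2K_t^2\beta_t}\le\frac12 .
\]
It follows that $r_t-r_{t+1}=s_tF_t$ for all $t<T$. Summing over $t$ gives the formula for $y(v)$.
\end{proof}

The next two lemmas hold for arbitrary demands, so they also apply to a vertex whose information is inaccurate. The first says that a vertex with weight left cannot lag far behind the cap. Let $A=2^{28}+2$.

\begin{lemma}\label{lem:progress}
In any response, if $r_t\ge2^{-m}$ then $a_t\ge s_t\ge2^{-Am-(T-t)}M_t$.
\end{lemma}
\begin{proof}
Let $\tau\le t$ be the last index with $a_\tau=M_\tau$. The claim is clear if $\tau=t$. Otherwise, for $\tau\le i<t$,
\[
\frac{a_{i+1}}{M_{i+1}}=\frac{2}{1+2K_i^2\beta_i}\cdot\frac{a_i}{M_i}
\ge2(1-\beta_i)^{2K_\tau^2}\,\frac{a_i}{M_i}.
\]
The product of the factors $1-\beta_i$ is $r_t/r_\tau\ge2^{-m}$. Put $z=(T-\tau)/m$, so that $K_\tau^2\le2^{14}\sqrt{1+z}$. Then
\[
\log\frac{a_t}{M_t}\ge t-\tau-2mK_\tau^2\ge-(T-t)+m\bigl(z-2^{15}\sqrt{1+z}\bigr)\ge-(T-t)-(2^{28}+1)m,
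\]
where the last step completes the square in $\sqrt{1+z}$. Multiplying $a_t$ by $r_t\ge2^{-m}$ gives the claim.
\end{proof}

The second lemma bounds the growth of errors by a factor that does not depend on $K_t$. For $t<T$, define a distance between demands by
\[
d_t(F,F')=\Bigl|\ln\frac{F+\phi_t}{F'+\phi_t}\Bigr|,\qquad\text{where }\phi_t=\frac1{2K_t^2M_t}.
\]

\begin{lemma}\label{lem:stable}
Let $(a,r)$ and $(a',r')$ be the responses to $F$ and $F'$, and let $\err_t=|\ln(a'_t/a_t)|+|\ln(r'_t/r_t)|$. Then $\err_{t+1}\le2\,\err_t+3\,d_t(F_t,F'_t)$.
\end{lemma}
\begin{proof}
Omit the index $t$, and regard $\beta$ as a function of $x_1=\ln a$ and $x_2=\ln(F+\phi)$ on the domain $a\le M$, $F\ge0$. Where $aF<1/2$, its partial derivatives are $\beta$ and $\beta+a\phi$. Where $aF>1/2$, they vanish. Since $2K^2a\phi\le1$, the function $\ln a-\ln(1+2K^2\beta)$ is $1$-Lipschitz in each of $x_1,x_2$. The function $\ln(1-\beta)$ is $1$-Lipschitz in $x_1$ and $2$-Lipschitz in $x_2$. Taking the minimum with $M_{t+1}$ does not increase a logarithmic error. Adding the bounds for $a_{t+1}$ and $r_{t+1}$ proves the lemma.
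\end{proof}

\section{An implementation with few awake rounds}
\label{sec:relay}
We now simulate the exact process in the sleeping model. Set
\[
J=\max\{1,\ 2\mu+8m+14\},\qquad \xi_t=2^{-4m-5(T-t)},\qquad \xi=\xi_T=2^{-4m}.
\]
An index in $\{0,\dots,T\}$ is \emph{early} if it is less than $T-J$, and \emph{late} otherwise. For vertex cover we use
\begin{equation}\label{eq:param}
m=\lceil\log(16/\epsilon)\rceil,\qquad \mu=Am+7(m+1).
\end{equation}

\paragraph{Overview of Algorithm~\ref{alg}:}
There are layers $V_0,\dots,V_T$. Each vertex independently joins at most one early layer, choosing $V_i$ with probability $p_i=2^{-(T-i)}$. These probabilities sum to at most $1/2$. A late layer consists of all vertices and has $p_i=1$. In round $i$, layer $V_{i-1}$ announces estimates of its bids $s_0,\dots,s_{i-1}$. A vertex of $V_i$ treats its neighbors in $V_{i-1}$ as a sample. It estimates all of its past demands from them and computes its response from the beginning.

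To keep messages short, a bid $s$ with index $t$ is sent in a rounded form $\tilde s$. If $t$ is early, $s$ is rounded to one of the two adjacent powers of two, with fresh randomness and with $\E\tilde s=s$. If $t$ is late, $s$ is rounded down to $\log(1/\xi_t)+1$ significant bits, so that $|\ln(\tilde s/s)|\le\xi_t$. In both cases $s/2\le\tilde s\le\min\{2s,M_t\}$.

\begin{algorithm}[htbp]
\caption{The relay, code for vertex $v$. In round $i$ the vertex is awake only if $v\in V_{i-1}\cup V_i$.}
\label{alg}
Join at most one early layer, choosing $V_i$ with probability $p_i$, and join all late layers\;
$s^0_0(v)=M_0$\;
\For{rounds $i=1,\dots,T$}{
 \If{$v\in V_{i-1}$}{
  Broadcast $w(v)$ and $\tilde s^{\,i-1}_t(v)$ for $t=0,\dots,i-1$\;}
 \If{$v\in V_i$}{
  $F^i_t(v)=p_{i-1}^{-1}\sum_{u\in N(v)\cap V_{i-1}}\kappa_{vu}\,\tilde s^{\,i-1}_t(u)$ for $t=0,\dots,i-1$\;
  Compute the response $a^i_t(v),r^i_t(v),s^i_t(v)$ for $t=0,\dots,i$ by~\eqref{eq:response}\;}
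}
\leIf{$\min\{r^{T-1}_{T-1}(v),\,r^T_T(v)\}<2^{-m}$}{return \texttt{InCover}}{return \texttt{NotInCover}}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/2$, and suppose that the vertices know $\epsilon$ and $\Delta$. With the parameters~\eqref{eq:param}, Algorithm~\ref{alg} always outputs a vertex cover. Its weight is at most $(2+\epsilon)\OPT$ in expectation, and also with probability at least $1-\exp(-1/\epsilon)$. In every execution, each vertex is awake in $O(\log(1/\epsilon))$ rounds, and the number of rounds is
\[
O\Bigl(\log\frac1\epsilon+\frac{\log\Delta}{\log\bigl(2+\log\Delta/\log(1/\epsilon)\bigr)}\Bigr).
\]
\end{theorem}

We first bound the error of the simulation, and then treat the approximation ratio and the complexity. We cannot take a union bound over the vertices, or even over one neighborhood, because the final accuracy does not depend on $n$ or $\Delta$. Instead we bound an exponential moment at each vertex, using the Orlicz norm
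\[
\|X\|=\inf\{\lambda>0:\ \E\exp(|X|/\lambda)\le2\}.
\]
It satisfies the triangle inequality. If $\|X\|\le\lambda$, then $\E\exp(|X|/\lambda)\le2$ and $\Pr[|X|\ge x]\le2\exp(-x/\lambda)$. If $\E\exp(|X|/\lambda)\le4$, then $\|X\|\le2\lambda$ by Jensen's inequality.

\begin{lemma}\label{lem:conc}
Let $\phi>0$ and $0<\lambda\le1$. If $Z$ is a sum of independent variables with values in $[0,\lambda^2\phi]$, and $z=\E Z$, then
\[
\E\exp\Bigl(\frac1\lambda\Bigl|\ln\frac{Z+\phi}{z+\phi}\Bigr|\Bigr)\le4 .
\]
\end{lemma}
\begin{proof}
Assume $z>0$ and write $b=\lambda^2\phi$. If $Z\ge z$, the exponent is at most $\theta(Z-z)$, where $\theta=1/(\lambda(z+\phi))$. We have $\theta b\le1$, and $\exp(x)\le1+x+x^2$ on $[0,1]$. Hence $\E\exp(\theta(Z-z))\le\exp(\theta^2bz)\le\exp(1/4)$.

If $Z\le z$, concavity of the logarithm bounds the exponent by $\theta'(z-Z)$, where $\theta'=\ln(1+z/\phi)/(\lambda z)$. For $x\ge0$ we have $\exp(-x)\le1-x+x^2/2$ and $\ln^2(1+x)\le x$. Hence $\E\exp(\theta'(z-Z))\le\exp(\theta'^2bz/2)\le\exp(1/2)$. The two bounds sum to less than $4$.
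\end{proof}

For the analysis we define $F^i_t(v),a^i_t(v),r^i_t(v),s^i_t(v)$ for \emph{every} vertex $v$, as the values it would compute if it listened in round $i$. They depend only on the layers $V_0,\dots,V_{i-1}$ and on the rounding in rounds $1,\dots,i$. Symbols without a superscript refer to the exact process. Let
\[
\err^i_t(v)=\bigl|\ln(a^i_t(v)/a_t(v))\bigr|+\bigl|\ln(r^i_t(v)/r_t(v))\bigr| .
\]
This also bounds $|\ln(s^i_t(v)/s_t(v))|$.

\begin{lemma}\label{lem:accuracy}
For any parameters $m,\mu$, every vertex $v$ and all $0\le t\le i\le T$, we have $\|\err^i_t(v)\|\le\xi_t$.
\end{lemma}
\begin{proof}
We use induction on $t$, for all $i$ and $v$ together. The error is zero at $t=0$. Suppose the claim holds at $t$, and fix $v$ and $i>t$. It suffices to prove
\begin{equation}\label{eq:goal}
\bigl\|d_t(F^i_t(v),F_t(v))\bigr\|\le8\xi_t,
\end{equation}
since Lemma~\ref{lem:stable} then gives $\|\err^i_{t+1}(v)\|\le26\xi_t\le\xi_{t+1}$.

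If $i-1$ is early, let $U=V\setminus(V_0\cup\dots\cup V_{i-2})$. Otherwise let $U=V$. Each vertex lies in $U$ independently, with a common probability $q\ge1/2$. Write $F=F_t(v)$ and
\[
X=\frac1q\sum_{u\in N(v)\cap U}\kappa_{vu}\,s^{i-1}_t(u),\qquad
Y=\frac1q\sum_{u\in N(v)\cap U}\kappa_{vu}\,s_t(u).
\]
We first bound the two errors that come from sampling and rounding:
\begin{equation}\label{eq:noise}
\|d_t(F^i_t(v),X)\|\le2\xi_t,\qquad \|d_t(Y,F)\|\le2\xi_t .
\end{equation}
If $t$ is late, then so is $i-1$. In this case $Y=F$, and $d_t(F^i_t(v),X)\le\xi_t$ by the rounding rule.

Suppose that $t$ is early, and let $j=T-t>J$. Since $K_tM_t=2M_{t+1}\le2^{\mu+7-6j}$, the choice of $J$ gives $2K_t^2M_t^2\le2^{2\mu+15-12j}\le2^{-8m-11j}$. Equivalently,
\[
2^jM_t\le\xi_t^2\phi_t .
\]
Condition on $V_0,\dots,V_{i-2}$ and on the rounding before round $i$. This fixes $U$ and all the values $s^{i-1}_t(u)$. Each vertex of $U$ now lies in $V_{i-1}$ independently with probability $p_{i-1}/q$. So $F^i_t(v)$ has conditional mean $X$, and it is a sum of independent nonnegative terms of size at most $M_t/p_{i-1}\le2^jM_t$. Without the conditioning, $Y$ has mean $F$ and is a sum of independent nonnegative terms of size at most $2M_t$. Lemma~\ref{lem:conc} with $\lambda=\xi_t$ applies to both sums, and gives~\eqref{eq:noise}.

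It remains to compare $X$ with $Y$. The function $g(x)=\max\{x^{1/\xi_t},x^{-1/\xi_t}\}$ is convex on $x>0$. Put $\rho_u=s^{i-1}_t(u)/s_t(u)$. By the induction hypothesis $\E g(\rho_u)\le2$. The ratio $(X+\phi_t)/(Y+\phi_t)$ is a weighted average of $1$ and the numbers $\rho_u$. Convexity and $q\ge1/2$ therefore give, in every execution,
\[
g\Bigl(\frac{X+\phi_t}{Y+\phi_t}\Bigr)\le\frac{F+\phi_t}{Y+\phi_t}\cdot W,
\qquad\text{where}\quad
W=\frac{\phi_t+2\sum_{u\in N(v)}\kappa_{vu}s_t(u)g(\rho_u)}{F+\phi_t}.
\]
Taking logarithms, $d_t(X,Y)\le\xi_t\,d_t(Y,F)+\xi_t\ln W$. We have $W\ge1$ and $\E W\le4$, so $\|\ln W\|\le2$. Hence $\|d_t(X,Y)\|\le4\xi_t$. Together with~\eqref{eq:noise}, this proves~\eqref{eq:goal}.
\end{proof}

The last step uses no independence among the errors of different neighbors. This is why the lemma holds on all graphs, including those with many short cycles.

\begin{lemma}\label{lem:approx}
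With the parameters~\eqref{eq:param}, the set $C$ of vertices that return \texttt{InCover} is always a vertex cover. Its weight is at most $(2+\epsilon)|y|$ in expectation, and also with probability at least $1-\exp(-1/\epsilon)$.
\end{lemma}
\begin{proof}
We have $k_j=6$ for $j\le m+1$. The choice of $\mu$ thus ensures that $T>m+1$, and that the lower bound in Lemma~\ref{lem:progress} is at least $1$ whenever $T-t\le m+1$. Suppose that neither endpoint of an edge $\{u,v\}$ is in $C$, where $w(v)\le w(u)$. For $T-m-1\le t\le T-1$, the lemma gives $s^{T-1}_t(u)\ge1$ and $a^T_t(v)\ge1$. As $V_{T-1}=V$ and $\kappa_{vu}=1$, we get $F^T_t(v)\ge1/2$. So $r^T_t(v)$ is halved in each of these $m+1$ steps. Then $v\in C$, a contradiction.

Let $C^*=\{v:r_T(v)\le2^{1-m}\}$. By Lemma~\ref{lem:packing},
\[
w(C^*)\le\frac{2|y|}{1-2^{1-m}}\le(2+\epsilon/2)|y| .
\]
Fix $v\notin C^*$, and let $\ell=1-r_T(v)=y(v)/w(v)$. Since $w(V)$ may be far larger than $|y|$, we need a bound on $\Pr[v\in C]$ that is proportional to $\ell$. We obtain it by combining two bounds.

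First, $v\in C$ requires $\err^i_i(v)\ge\ln2$ for some $i\in\{T-1,T\}$. By Lemma~\ref{lem:accuracy}, this has probability at most $4\cdot2^{-1/\xi}$.

Second, $J\ge2$, so $V_{i-1}=V$ for both of these values of $i$. Therefore
\[
1-r^i_i(v)\le2\sum_{t<i}\sum_{u\in N(v)}\kappa_{vu}\,s^i_t(v)\,s^{i-1}_t(u).
\]
The same double sum for the exact process is at most $\ell$. The ratio of each term to its exact counterpart has second moment at most $2$, because $\|\err^i_t(v)+\err^{i-1}_t(u)\|\le1/2$. By Minkowski's inequality, $\E[(1-r^i_i(v))^2]\le8\ell^2$. Membership in $C$ requires $1-r^i_i(v)>1/2$ for one of the two values of $i$, so $\Pr[v\in C]\le64\ell^2$.

The geometric mean of the two bounds is $16\ell\cdot2^{-1/(2\xi)}$. Multiplying by $w(v)$ and summing, we get
\[
\E\,w(C\setminus C^*)\le32\cdot2^{-1/(2\xi)}\,|y|\le\tfrac\epsilon2\exp(-1/\epsilon)\,|y|,
\]
because $1/\xi\ge(16/\epsilon)^4$. This proves the bound in expectation, and Markov's inequality gives the other one.
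\end{proof}

\begin{lemma}\label{lem:complexity}
Each vertex is awake in at most $J+3$ rounds. If $\mu\le O(m)$, then $J=O(m)$ and $T=O\bigl(m+\log\Delta/\log(2+(\log\Delta)/m)\bigr)$.
\end{lemma}
\begin{proof}
A vertex is awake in at most two rounds for its early layer, and in the last $J+1$ rounds. For the bound on $T$, note that $k_1+\dots+k_h=\Omega(h\log(2+h/m))$. Let $z=(\log\Delta)/m$ and $h=\lceil cm(1+z/\log(2+z))\rceil$ with $c\ge1$. Then $\log(2+h/m)=\Omega(\log(2+z))$, so the sum is $\Omega(c(m+\log\Delta))$. For a large enough constant $c$, this implies $T\le h$.
\end{proof}

Since $|y|\le\OPT$, Lemmas~\ref{lem:approx} and~\ref{lem:complexity} together prove Theorem~\ref{thm:main}.

\section{Message sizes and the CONGEST model}
\label{sec:congest}
A message describes a whole history of bids, yet it is short. By~\eqref{eq:response}, every response satisfies $1/(4K_t)\le s_{t+1}/s_t\le K_t$. The binary exponents of consecutive rounded bids therefore differ by $O(\log K_t)$, and the first bid is the known value $M_0$. Sending these differences takes $O(k_1+\dots+k_T)$ bits. With the parameters~\eqref{eq:param}, this is $O(m+\log\Delta)$ by the minimality of $T$.

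An early bid is determined by its exponent. A message has at most $J$ late bids, and each has $O(m)$ significant bits. So a message consists of one weight and $O(\log\Delta+\log^2(1/\epsilon))$ further bits. For fixed $\epsilon$, $\Delta\le\mathrm{poly}(n)$ and weights of $O(\log n)$ bits, the algorithm runs in the CONGEST model as it stands.

\section{Adaptation to matchings}
\label{sec:matching}
In this section all weights are $1$, so $y$ is a fractional matching. Let $\nu$ be the size of a maximum matching. For $e=\{u,v\}$, put $D_e=\sum_{t<T}(\err^T_t(u)+\err^T_t(v))$. Lemma~\ref{lem:accuracy} gives
\begin{equation}\label{eq:edge}
\|D_e\|\le\xi,\qquad
\exp(-D_e)\,y(e)\le\sum_{t<T}s^T_t(u)s^T_t(v)\le\exp(D_e)\,y(e).
\end{equation}

\subsection{Approximate maximum matching}

\begin{theorem}\label{thm:matching}
For every fixed $\epsilon>0$ and known $\Delta$, a matching of expected size at least $(1-\epsilon)\nu$ can be computed with awake complexity $O(1)$ in $O(\log\Delta/\log\log\Delta)$ rounds.
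\end{theorem}
\begin{proof}
\emph{A constant fraction.} Run Algorithm~\ref{alg} with $\epsilon=1/2$. Lemma~\ref{lem:approx} gives $\nu\le\E|C|\le\frac52|y|$. In one more round, all vertices exchange their rounded final bids and set $\hat y(e)=\sum_{t<T}\tilde s^{\,T}_t(u)\tilde s^{\,T}_t(v)$. Each endpoint independently marks $e$ with probability $\min\{1,\hat y(e)/256\}$. We keep the marked edges that touch no other marked edge.

By~\eqref{eq:edge}, $\E\hat y(e)\le8y(e)$. So, with probability at least $1/2$, we have $D_e\le1$ and the values $\hat y$ on the edges adjacent to $e$ sum to at most $64$. In that case $e$ is marked with probability $\Omega(y(e))$. Independently, no adjacent edge is marked with probability at least $1/2$. The matching thus has expected size at least $\alpha\nu$, for an absolute constant $\alpha>0$.

\emph{Augmentation.} We use the layered search of McGregor~\cite{McG05}, and give the details to show that it needs no global coordination. Let $\ell=\lceil2/\epsilon\rceil$, and let $M$ be the current matching. A \emph{sweep} has one phase for each $h=0,\dots,\ell-1$. In phase $h$, every vertex picks a uniformly random position in $\{0,\dots,2h+1\}$. A free vertex at position $0$ is a \emph{node} of level $0$, and one at position $2h+1$ is a node of level $h+1$. Such a vertex is its own entry and exit. An edge of $M$ with ends at positions $2i-1$ and $2i$ is a node of level $i$, and these ends are its entry and exit.

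For a set $S$ of nodes of level $i$, define $\textsc{Extend}(i,S)$ as follows. The nodes of $S$ become \emph{used}. If $i=h+1$, they all \emph{succeed}. Otherwise, repeat the following steps $R$ times.
\begin{enumerate}
\item Run the algorithm above on the bipartite graph between the exits of the nodes of $S$ that have not succeeded and the entries of the unused nodes of level $i+1$.
\item Call $\textsc{Extend}$ on the matched nodes of level $i+1$. A node of $S$ succeeds if its partner does.
\end{enumerate}
The phase calls $\textsc{Extend}$ on all nodes of level $0$. The successful nodes form disjoint augmenting paths, and we augment $M$ along them. The order of all the calls is fixed in advance.

During one call of $\textsc{Extend}$, its bipartite graph only shrinks. Let $\nu'$ be the matching number of that graph at the end of the call. In expectation, the call uses at least $\alpha R\,\E\nu'$ nodes of the next level. A phase uses at most $\nu$ nodes of positive level, since each is an edge of $M$ or the end of a new augmenting path. Hence $\E\sum\nu'\le\nu/(\alpha R)$, where the sum is over the calls of the phase.

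Suppose that $|M|<(1-\epsilon)\nu$ at the start of a sweep. There are more than $\epsilon\nu$ disjoint augmenting paths, and at most $\nu/\ell$ of them contain $\ell$ or more edges of $M$. So for some $h<\ell$, a family $\mathcal P$ of at least $\epsilon\nu/(2\ell)$ of them have exactly $h$ edges of $M$ each. Let $N$ be the number of augmentations in the sweep. They touch at most $2\ell N$ paths of $\mathcal P$.

A path of $\mathcal P$ that is untouched before phase $h$ receives the positions $0,\dots,2h+1$ in order with probability at least $p=(2\ell)^{-2\ell}$. Suppose that it does, and that it is still untouched after the phase. Then its first node is used, its last node is unused, and none of its nodes succeeds. So it has an edge from a used node to an unused node of the next level. This edge lies in the final graph of one of the calls, and different paths give disjoint edges. Therefore
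\[
p|\mathcal P|-4\ell\,\E N\le\nu/(\alpha R).
\]
For a large constant $R=R(\epsilon)$, this gives $\E N\ge\gamma\nu$ with $\gamma=\gamma(\epsilon)>0$. At most $\nu$ augmentations occur in total. So after $\lceil1/(\epsilon\gamma)\rceil$ sweeps, $|M|<(1-\epsilon)\nu$ has probability at most $\epsilon$. We have used $O(1)$ runs of Algorithm~\ref{alg} and $O(1)$ other rounds. Replacing $\epsilon$ by $\epsilon/2$ completes the proof.
\end{proof}

\subsection{Maximal matching and ratio exactly two}

\begin{theorem}\label{thm:maximal}
Suppose that the vertices have unique identifiers, know $n$, and may send unbounded messages. Then a maximal matching can be computed with high probability in $O(\log n\log\log n)$ rounds, with awake complexity $O((\log\log n)^3)$. Its endpoints form a $2$-approximation of minimum unweighted vertex cover.
\end{theorem}

If the final cap $2^\mu$ is small enough, then $J=1$, and the relay reaches high accuracy with constant awake complexity. We need to round its output with a loss of about $2^{-m}$, using far fewer than $m$ awake rounds. A second relay does this. Each class of vertices matches most of its members internally, by steps in the style of the R\"odl nibble, and hands the rest to a smaller class.

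\begin{lemma}\label{lem:round}
There is a constant $B$ with the following property. Let $m\ge2$, and let $z$ be a fractional matching whose values are known to the endpoints and are at most $2^{-Bm\log m}$. In $O(m)$ rounds and with awake complexity $O(\log m)$, one can find a matching that misses each vertex $v$ with probability $O(2^{-m}+m^3(1-z(v)))$. The outcomes in different components of the support of $z$ are independent.
\end{lemma}
\begin{proof}
\emph{The procedure.} Let $L=\lceil m/\log m\rceil+1$. Each vertex independently chooses class $i\in\{1,\dots,L\}$ with probability $q_i=(1-1/m)m^{1-i}$, and otherwise has no class. Every step of the procedure concerns a pair of classes and has a \emph{rate} $\lambda$. For that step, each edge $e$ between the two classes receives an independent Poisson number of \emph{marks} with mean $\lambda z(e)$. Classes and marks are chosen and exchanged at the start. For $i=1,\dots,L$ we then perform the following steps.
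\begin{itemize}
\item If $i>1$, an \emph{absorption step} between classes $i-1$ and $i$, with rate $3m/q_i$. A vertex of class $i$ that has exactly one mark leading to a free vertex offers itself to that vertex. A vertex that receives offers accepts one at random.
\item \emph{Pairing steps} within class $i$, repeated while $\rho>1/(3m^2)$. Here $\rho$ is the probability that a root of class $i$ is currently free in the tree $\mathcal T$ defined below, and the rate is $1/(q_i\rho)$. Among the marks that join two free vertices, those that touch no other such mark enter the matching.
\end{itemize}

In the random tree $\mathcal T$, the root chooses its class as above. Whenever a step of rate $\lambda$ concerns classes $i$ and $i'$, each vertex of class $i$ has a Poisson number of children of class $i'$, with mean $\lambda q_{i'}$. They are joined to it by marks of that step. Each value $\rho$ depends only on earlier steps. So the rates and the timetable are well defined, and they do not depend on the graph. The expected number $\Lambda_x$ of children of a vertex $x$ depends only on its class, and is $O(m^3)$.

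In the network, each vertex $x$ also privately simulates \emph{phantom} children. They are generated as in $\mathcal T$, with the means multiplied by $1-z(x)$, and their subtrees are distributed as in $\mathcal T$. A vertex matched to a phantom is unmatched in the output.

\emph{The procedure on the tree.} Vertices of $\mathcal T$ that are joined to the root by paths of marks of the current step have disjoint components of earlier marks. Given their classes, their states are therefore independent, and each is distributed like the state of a root of the same class.

In a pairing step, a free vertex has a Poisson number of marks to free vertices, with mean $1$. It is matched with probability $\exp(-2)$. So each class has $O(\log m)$ pairing steps, and there are $O(m)$ steps in all, each taking $O(1)$ rounds. After the initial exchange, a vertex is awake only for the $O(\log m)$ steps that concern its class.

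In an absorption step, a free vertex of class $i-1$ has a Poisson number of marks with mean $3m$. The other end of each has a Poisson number of further marks to free vertices, with mean $3m^2\rho\le1$. So no offer arrives with probability at most $\exp(-3m\exp(-1))\le2^{-m}$. The root has class $L$ or no class with probability $m^{1-L}\le2^{-m}$. Altogether it ends free with probability at most $2^{1-m}$.

\emph{Comparison with the network.} The outcome at $v$ is determined within some distance $R=O(m)$ along marks. Truncate $\mathcal T$ at depth $R$ and label its root by $v$. Label each child of a vertex labeled $x$ by a neighbor $u$ of $x$ with probability $z(\{x,u\})$. With the remaining probability, make the child and its descendants phantoms. Given the rest, the phantoms have the same distribution as in the network, so we omit them.

By Markov's inequality, the truncated tree has at most $N=2^{O(m\log m)}$ vertices, except with probability $2^{-m}$. Given such a tree, a label repeats with probability at most $N^2z_{\max}$, where $z_{\max}=\max_ez(e)$. Fix an outcome $\tau$ with at most $N$ vertices and distinct labels. Let $I$ be the set of its vertices of depth less than $R$. Let $\Pi$ be the product of the class probabilities of its vertices and the values $\lambda z(e)$ of its marks. Then $\tau$ has probability $\Pi\exp(-\sum_{x\in I}\Lambda_xz(x))$.

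In the network, consider the event that the vertices of $\tau$ have these classes and that the marks meeting $I$ are exactly those of $\tau$. Its probability is $\Pi\,\E\exp(-W)$. Here $W$ is the total Poisson mean of the marks on edges meeting $I$, and the expectation is over the classes of the vertices outside $\tau$. The rates of all steps sum to $2^{O(m)}$, so
\[
\E W\le\sum_{x\in I}\Lambda_xz(x)+N^22^{O(m)}z_{\max}.
\]
By Jensen's inequality, the probability of $\tau$ in the network is at least $1-N^22^{O(m)}z_{\max}$ times its probability in the tree. For large $B$, the two distributions are thus within total variation distance $O(2^{-m})$. Finally, $v$ has a phantom child with probability $O(m^3(1-z(v)))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maximal}]
Assume that $n$ is large. We reduce the degrees of the graph induced by the unmatched vertices in phases, using a random partition of the vertices as in~\cite{BHH19}. Let $\Delta$ be the current bound on these degrees, initially $n$. While $\log\Delta\ge(\log\log n)^2$, we run a phase with
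\[
m=\Bigl\lfloor\frac{\log\Delta}{3B\log\log\Delta}\Bigr\rfloor,\qquad
\mu=-\bigl\lceil\tfrac14\log\Delta\bigr\rceil,\qquad \delta=2^{-m}.
\]
Note that $1/\delta$ is $\Delta^{o(1)}$ but exceeds every fixed power of $\log n$. Each event that we call likely below fails with probability $n^{-\omega(1)}$.

\emph{The fractional matching.} Run the relay. Here $J=1$, so it takes $O(\log\Delta)$ rounds with constant awake complexity. In the exact process, $y(e)\le\sum_{t<T}M_t^2\le\Delta^{-1/2}$. Call $v$ \emph{tight} if $r_T(v)<\delta$, and \emph{loose} otherwise. By Lemmas~\ref{lem:packing} and~\ref{lem:progress}, a loose vertex has at most $2^{2Am}M_T^{-2}\le\Delta^{2/3}$ loose neighbors.

The vertices exchange their unrounded final bids and set $\hat y(e)=(1-\delta)\sum_{t<T}s^T_t(u)s^T_t(v)$. By~\eqref{eq:edge} and $\xi=\delta^4$, it is likely that $D_e\le\delta$ for all edges. Then $(1-2\delta)y\le\hat y\le y$.

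\emph{Rounding.} Each vertex joins one of $g=\delta^{-3}$ groups uniformly at random. Let $z(e)=(1-\delta)g\hat y(e)$ on edges within a group, and $z(e)=0$ on other edges. All values $g\hat y(e)$ are at most $\Delta^{-1/3}\le2^{-Bm\log m}$. By Chernoff bounds, the following are likely: $z$ is a fractional matching, every tight vertex has $z(v)\ge1-5\delta$, and every vertex has at most $2\Delta/g$ neighbors in each group.

Fix such groups and such a $z$, and apply Lemma~\ref{lem:round}. A tight vertex stays unmatched with probability $O(m^3\delta)$. For any vertex, the number of its unmatched tight neighbors is a sum of $g$ independent terms in $[0,2\Delta/g]$. By Hoeffding's inequality, it exceeds its mean by $\delta\Delta$ with probability at most $\exp(-1/(2\delta))$. So for a suitable $d=\Theta(m^3\delta\Delta)$, it is likely that in the remaining graph every vertex has at most $d$ tight neighbors and every loose vertex has degree at most $d$.

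\emph{Removing the remaining high degrees.} Each unmatched vertex of degree between $1$ and $d$ proposes to a random unmatched neighbor. Each unmatched vertex of degree above $d\log^2n$ accepts one proposal, if it has any. Such a vertex has at least $d(\log^2n-1)$ loose neighbors, and each proposes to it independently with probability at least $1/d$. It is therefore likely that all such vertices are matched. The degrees are now at most $d\log^2n\le2^{-m/2}\Delta$, which is the bound for the next phase.

Each phase multiplies $\log\Delta$ by $1-\Omega(1/\log\log n)$. So there are $O((\log\log n)^2)$ phases, each with awake complexity $O(\log\log n)$, and they take $O(\log n\log\log n)$ rounds in total. To finish, we use the algorithm of~\cite{BEPS16,Fis17}, which finds a maximal matching with high probability in $O(\log\Delta+(\log\log n)^3)$ rounds. We run it on the remaining graph with all vertices awake.
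\end{proof}

\section{Discussion of the lower bound}
The bound of~\cite{KMW16} forces the output of a vertex to depend on inputs at distance $\Omega(\log\Delta/\log\log\Delta)$. Theorem~\ref{thm:main} shows that, for fixed $\epsilon$, this dependence can be carried at full speed, up to a constant factor, by vertices that each communicate in a constant number of rounds. The lower bound therefore has no counterpart for randomized awake complexity, even among algorithms with an optimal number of rounds.

Unlike the algorithm of~\cite{BCS17}, ours uses randomness, a common clock and a known degree bound. Its constants are large, and we have not tried to reduce them. We do not know whether a deterministic algorithm can achieve constant awake complexity, or whether the dependence on $\log(1/\epsilon)$ is necessary.

\end{document}
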